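# THE EXACT OPTIMALITY GAP OF STOCHASTIC LEARNING IN WIRELESS NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic dual subgradient descent with step size $\epsilon$ operates a fading network with a utility loss of at most a constant times $\epsilon$. We determine the loss actually incurred. Assume i.i.d. fading, bounded constraint functions, strict feasibility and a tame (o-minimal) dual function. Then the time-averaged utility almost surely falls short of the optimum by $(\epsilon/2)\operatorname{tr}[(I-\Gamma)\Sigma]+o(\epsilon)$. Here $\Sigma$ is the covariance of the optimal rates and powers, and $\Gamma$ collects the exponents with which the level sets of the dual function shrink. The dual function may be nonsmooth and may have many minimizers. For almost all constraint levels, the leading term is $\epsilon/4$ times the variance of a projection of the rates and powers.

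## 1. INTRODUCTION

The stochastic learning algorithm (SLA) of Ribeiro [1, 2] operates a wireless network without knowing the fading distribution. Its time averages are feasible, and its utility is within $\epsilon\hat S^2/2$ of optimal, where $\hat S^2$ bounds the second moment of the stochastic subgradients. This second moment has two sources. One is fading. The other is the algorithm itself, whose admission, routing and capacity variables jump between their limits from slot to slot. We ask how much of the bound is really lost, and which fluctuations cause the loss.

Upper bounds of order $\epsilon$ are standard in stochastic network optimization [3] and in dual subgradient methods [4]. When the optimal multiplier is unique and the dual function is locally polyhedral or locally smooth, the iterates concentrate around that multiplier, which yields better delays and convergence times [5, 6]. Exact constants are available for stochastic gradient descent. For smooth strongly convex objectives, the stationary excess value is $\epsilon/4$ times the trace of the noise covariance, to first order [7, 8, 9]. Scaling limits at flat minima have also been obtained recently [10].

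Dual functions of networks fall outside these analyses. Routing creates kinks, multipliers lie on the boundary of the orthant and need not be unique, and the iterates fluctuate on several scales at once. Their noise is also discontinuous in the multipliers. To our knowledge, the first order constant of the primal loss has not been determined in this setting.

We compute this constant without identifying a limit distribution. As in the drift method [11] and the fluctuation-dissipation relations of [12], we set the mean drift of a test function to zero. We combine this with approximate homogeneity of the dual function, as in the virial theorem of mechanics. The separation of sharp from curved directions is related to the $\mathcal{VU}$-decomposition [13], and the use of matrix exponents to operator regular variation [14].

After describing the network and the algorithm (Section 2), we state the main result, Theorem 1 (Section 3). For tame problems satisfying the assumptions of Section 2, it shows that: (i) the gap divided by $\epsilon$ has an explicit limit, independent of initialization and tie breaking; and (ii) for almost all constraint levels, this limit is a quarter of a projected variance. We then specialize the theorem to networks (Section 4) and evaluate it for a single link (Section 5). Proofs are in the Appendix.

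## 2. OPTIMAL WIRELESS NETWORKS

We use the model of [1]. The vector $x$ groups admission rates $a_i^k$, routing variables $r_{ij}^k$, link capacities $c_{ij}$ and average powers $p_i$, and lies in a box $\mathcal X$. In fading state $h$, the physical layer chooses powers $p\in\mathcal P(h)$ and delivers rates $C_{ij}^f(h,p)$. The slacks of the flow, rate, capacity and power constraints are

$$\sum_j(r_{ij}^k-r_{ji}^k)-a_i^k,\qquad c_{ij}-\sum_k r_{ij}^k,\qquad \sum_f C_{ij}^f(h,p)-c_{ij},\qquad p_i-\sum_{j,f}p_{ij}^f .$$

Stack them into a vector $s(x,p,h)\in\mathbb R^n$. A *policy* is a possibly randomized choice of $(x,p)$ given $h$. For a concave utility $f_0$, the optimal operating point solves

$$P=\max\ \mathbb E f_0(x)\quad\text{s.t.}\quad \mathbb E\,s(x,p,h)\ge 0. \tag{1}$$

By concavity, $x$ can be taken deterministic, so (1) is the problem of [1]. Theorem 1 does not use the particular form of $s$.

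We assume the following throughout.

- The states $h(t)$ are i.i.d.
- The utility is bounded and $\|s\|\le S$.
- Some policy has $\mathbb E s>0$ in every component.
- The maxima in (1) and (2) are attained by measurable choices.

### 2.1. Algorithm and gap

Define

$$\hat g(\lambda,h)=\max_{x\in\mathcal X,\ p\in\mathcal P(h)} f_0(x)+\lambda^Ts(x,p,h),\qquad g(\lambda)=\mathbb E\hat g(\lambda,h). \tag{2}$$

The dual function $g$ is convex and $S$-Lipschitz. Randomization makes (1) convex, so strict feasibility gives $\min_{\lambda\ge0}g=P$. It also makes $g$ grow linearly on the orthant. Fix a minimizer $\lambda^*$.

At time $t$, SLA picks a maximizer $(x(t),p(t))$ in (2) for $\lambda(t)$ and $h(t)$. Ties may be broken by any measurable rule that does not use future channels. With $s(t)$ the resulting slack, the update is

$$\lambda(t+1)=[\lambda(t)-\epsilon s(t)]^+ . \tag{3}$$

We study the gap $P-\frac1T\sum_{t<T}f_0(x(t))$, without assuming that it converges as $T\to\infty$. The statement $\Delta(\epsilon)=c\epsilon+o(\epsilon)$ means that its lower and upper limits are almost surely within $o(\epsilon)$ of $c\epsilon$. The error bound is deterministic and does not depend on $\lambda(0)$ or on the tie breaking rule.

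For linear $f_0$, such as the sum rate used in [1], this is exactly the gap considered there. For nonlinear $f_0$ it is an upper bound on that gap, by Jensen's inequality.

## 3. GAP OF STOCHASTIC DUAL SUBGRADIENT DESCENT

Let $\Psi(y)=g(\lambda^*+y)-P$ if $\lambda^*+y\ge0$, and $\Psi(y)=\infty$ otherwise. For $\ell>0$, the level set

$$K_\ell=\{y:\Psi(y)\le\ell\}$$

is a convex body, that is, a compact convex set with nonempty interior. The gap depends on how these sets shrink.

**Definition 1.** The dual function is *regular* if there are matrices $A_\ell=U_\ell D_\ell$, with $U_\ell$ orthogonal and $D_\ell$ diagonal with entries $d_1(\ell)\ge\dots\ge d_n(\ell)>0$, such that for every $\tau>0$, as $\ell\downarrow0$:

- **(R1)** $U_\ell\to U$ and $d_i(\tau\ell)/d_i(\ell)\to\tau^{\gamma_i}$, with $\gamma_i\in[0,1]$.
- **(R2)** $A_\ell^{-1}A_{\tau\ell}$ converges to a matrix $W_\tau$.
- **(R3)** $A_\ell^{-1}K_\ell$ converges in Hausdorff distance to a convex body $K$.

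The *exponent matrix* is $\Gamma=U\operatorname{diag}(\gamma_i)U^T$.

Thus $K_\ell$ has limiting axes, of lengths roughly $\ell^{\gamma_i}$. The exponent is $1$ across a kink, $1/2$ in a direction of quadratic growth, and $0$ along a segment of minimizers. The simplest instance is that $\ell^{-\Gamma}K_\ell$ converges to a convex body for some symmetric $0\preceq\Gamma\preceq I$.

Call $g$ *tame* if its restriction to the orthant is definable in an o-minimal expansion of the real field [15]. Semialgebraic functions are tame, and Section 4 gives a large class of tame networks.

**Theorem 1.** *Under the assumptions of Section 2, let $\Sigma$ be the covariance matrix of $s$ under any optimal policy.*

**(i) Exact gap.** *Every tame dual function is regular. If $g$ is regular, then*

$$\Delta(\epsilon)=\frac\epsilon2\operatorname{tr}[(I-\Gamma)\Sigma]+o(\epsilon). \tag{4}$$

**(ii) Generic value.** *Let $g$ be tame, and let $P(b)$ be the optimal value when $s$ is replaced by $s-b$. Among the vectors $b\in\mathbb R^n$ for which the assumptions hold, all but a set of dimension less than $n$ have the following property. The Hessian $\nabla^2P(b)$ exists, and the problem with slack $s-b$ satisfies*

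$$\Delta(\epsilon)=\frac\epsilon4\operatorname{tr}(\Pi\Sigma)+o(\epsilon), \tag{5}$$

*where $\Pi$ is the orthogonal projector onto the range of that Hessian.*

Formula (4) charges each axis separately. A unit of variance costs $\epsilon/2$ along a segment of optimal multipliers, $\epsilon/4$ in a quadratic direction, and nothing across a kink, to first order. The size of the curvature is irrelevant.

Since an optimal $x$ can be taken deterministic, $\Sigma$ involves only the rates and powers of the physical layer. The jumps of the network variables, which can dominate $\hat S^2$, do not enter (4).

## 4. GAP OF THE STOCHASTIC LEARNING ALGORITHM

We give three classes of networks to which (4) applies. The first requires no nondegeneracy condition.

**Corollary 1.** *Suppose that $f_0$, the rate functions and the set $\{(h,p):p\in\mathcal P(h)\}$ are globally subanalytic. Suppose that the fading has finite support or a globally subanalytic density. Then $g$ is tame, and both parts of Theorem 1 apply.*

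This covers any multihop network with sum rate utility and the interference limited adaptive modulation of [1], under Rayleigh fading truncated at any finite gain.

**Corollary 2.** *Suppose that $g$ is polyhedral on the orthant, as it is for linear utility with finitely many fading states and power levels. Let $\Pi$ project onto the span of the differences of optimal multipliers. Then $\Delta(\epsilon)=(\epsilon/2)\operatorname{tr}(\Pi\Sigma)+o(\epsilon)$.*

The third class needs no tameness and allows untruncated fading. For linear utility, $g$ is the sum of a polyhedral function, which comes from $x$, and a function $G$, which comes from power allocation.

**Corollary 3.** *Let the utility be linear, and let $G$ have a second order Taylor expansion at $\lambda^*$ with Hessian $H$. Suppose that the zeros of the directional derivative $\Psi'(0;\cdot)$ form a subspace $\mathcal D$, on which $H$ is positive definite. Then (5) holds with $\Pi$ the projector onto $\mathcal D$.*

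Under strict complementarity, $\mathcal D$ can be read off an optimal solution. It consists of the multiplier changes that keep the prices of slack constraints at zero and preserve the tie of each network variable strictly inside its range. For example, let $\nu_i^k$ and $\xi_{ij}$ be the flow and rate multipliers. An interior $r_{ij}^k$ forces $\nu_i^k-\nu_j^k-\xi_{ij}$ to stay zero.

**Remark 1.** Flow conservation is the slowest constraint to converge in the experiments of [1]. Suppose the flow and rate multipliers use step size $w\epsilon$, for a fixed $w>1$. This is SLA with those slacks multiplied by $\sqrt w$, a change that preserves tameness and leaves $\Sigma$ unchanged. For a tame network, the gap therefore remains at most $(\epsilon/2)\operatorname{tr}\Sigma+o(\epsilon)$ for every fixed $w$. The bound $\epsilon\hat S^2/2$, in contrast, grows with $w$.

## 5. EXAMPLES

The following values are computed from the corollaries, not from simulations. Consider one link with unit noise power, power mask $2$, and a single mode that delivers one unit when $hp\ge1$. Take $a\in[0,2]$ and $r,c\in[0,6]$. Denote the flow, rate, capacity and power multipliers by $\nu,\xi,\omega,\mu$.

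*Maximum rate under Rayleigh fading.* Let $h$ be exponential with unit mean. Set the power budget to $E_1(1)\approx0.2194$, where $E_k(1)=\int_1^\infty h^{-k}e^{-h}dh$. The optimal policy uses power $1/h$ when $h\ge1$, and all four multipliers equal $1$. Near this point $G=\mathbb E(\omega-\mu/h)^+$ is smooth. Since $a,r,c$ are interior, $\mathcal D$ is the $\mu$ axis. Corollary 3 gives

$$\Delta(\epsilon)=\frac\epsilon4\left[E_2(1)-E_1(1)^2\right]+o(\epsilon)\approx0.0251\,\epsilon .$$

For comparison, let ties be resolved at endpoints. Slots with $r(t)=6$ must occur, and in them $\|s(t)\|^2\ge16+25$. The bound $\epsilon\hat S^2/2$ is then at least $20.5\,\epsilon$, more than 800 times the leading term above.

*Minimum power under Rayleigh fading.* Now minimize the average power, allowed to range over $[0,2]$, subject to $a\ge e^{-1}$. The optimal policy is the same, but $\mathcal D$ is spanned by $(1,1,1,0)$. Hence

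$$\Delta(\epsilon)=\frac{\epsilon}{12}\,e^{-1}(1-e^{-1})+o(\epsilon)\approx0.0194\,\epsilon .$$

Merging the flow, rate and capacity constraints into one would triple the leading term.

*Maximum rate under on-off fading.* Let $h\in\{0,1\}$ with equal probabilities. With power budget $0.4$, the multipliers are unique and $\Delta(\epsilon)=o(\epsilon)$. With budget $0.5$, every $\mu\in[0,1]$ is optimal, and Corollary 2 gives $\Delta(\epsilon)=\epsilon/8+o(\epsilon)$.

## 6. CONCLUSIONS

For regular problems, and in particular for tame ones, the first order loss of SLA is determined by the covariance of the optimal physical layer and the exponents of the dual function. Our analysis requires independent fading and bounded slacks, and gives no rate for the $o(\epsilon)$ term. For nonlinear utilities, it determines the gap of the averaged utility but only bounds the gap of the utility of the average. Correlated fading is a natural next step.

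## APPENDIX: PROOFS

### A. Time averages

Write $\mathbb E_t$ for expectation given the history before $h(t)$ is observed. Put

$$y(t)=\lambda(t)-\lambda^*,\qquad z(t+1)=[s(t)-\lambda(t)/\epsilon]^+,\qquad z(0)=0 .$$

Then $y(t+1)=y(t)-\epsilon s(t)+\epsilon z(t+1)$, with $\|z(t)\|\le S$ and $z(t)^T\lambda(t)=0$. Define $\hat q(t)=s(t)-z(t)$ and $q(t)=\mathbb E_t\hat q(t)$. Let $\Phi\ge0$ be the convex conjugate of $\Psi$.

The vector $\mathbb E_ts(t)$ is a subgradient of $g$ at $\lambda(t)$, and $-z(t)$ is normal to the orthant there. Therefore $q(t)\in\partial\Psi(y(t))$. Dropping time indices, and using $\mathbb E_tf_0(x)=g(\lambda)-\lambda^Tq$, we get

$$\Phi(q)+\Psi(y)=y^Tq,\qquad P-\mathbb E_tf_0(x)=\Phi(q)+\lambda^{*T}q. \tag{6}$$

Nonexpansiveness of the projection gives

$$\mathbb E_t\|y(t+1)\|^2\le\|y(t)\|^2-2\epsilon\Psi(y(t))+\epsilon^2S^2 .$$

As $\Psi$ grows at least linearly, $\|y(t)\|$ has bounded increments and uniformly negative drift outside a bounded set. For fixed $\epsilon$, it therefore has an exponential moment bounded in $t$ [16]. Consequently $\|y(t)\|=O(\log t)$ almost surely. By the martingale strong law, terms with polynomial growth in $y(t)$ may also be replaced by their conditional expectations in time averages.

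Fix a sample path in the resulting almost sure event, and any sequence of horizons tending to infinity. Pass to a subsequence along which the countably many time averages used below converge, and denote their limits by $\langle\cdot\rangle$. Finiteness follows from (6) and (7). All error bounds below are deterministic and independent of the subsequence. It thus suffices to estimate $\Delta=P-\langle f_0(x)\rangle$.

For symmetric $B$, define

$$Q(B)=\tfrac12\langle s^TBs-z^TBz\rangle .$$

This is linear in $B$, and $|Q(B)|\le\|B\|S^2$.

**Lemma 1.** *Let $f$ have an $L$-Lipschitz gradient $F$. Then*

$$\langle F(y)^Tq\rangle=\epsilon\langle\vartheta\rangle, \tag{7}$$

*where $|\vartheta(t)|\le LS^2$. If $F$ is affine with Jacobian $B$ on the ball of radius $\epsilon S$ around $y(t)$, then $\vartheta(t)=\frac12(s^TBs-z^TBz)$.*

*Proof.* Let $w(t)=y(t)-\epsilon z(t)$, so that $w(t+1)=y(t)-\epsilon s(t)$. Expanding $f$ around $y(t)$ at both points gives

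$$f(w(t+1))-f(w(t))=-\epsilon F(y(t))^T\hat q(t)+\epsilon^2\vartheta(t),$$

with $\vartheta(t)$ as stated. The left side telescopes. ∎

Linear $f$ give $\langle q\rangle=0$. Taking $f=\|y\|^2/2$ and using (6), we obtain

$$\Delta=\langle\Phi(q)\rangle=\epsilon Q(I)-\langle\Psi(y)\rangle\le\epsilon S^2/2. \tag{8}$$

The next lemma is a tail bound in the style of [17].

**Lemma 2.** *Let $\pi_k=\langle\mathbb 1\{\Psi(y)>k\epsilon S^2\}\rangle$. Then $\pi_{2j}\le2^{-j}$ for $j=0,1,\dots$*

*Proof.* Let $\ell=(k+1)\epsilon S^2$ and $\rho(t)=\operatorname{dist}(y(t),K_\ell)$. One step changes $\Psi$ by at most $\epsilon S^2$. So if $\Psi(y(t))\le k\epsilon S^2$, then $\rho(t)=\rho(t+1)=0$. Otherwise, comparison with the point of $K_\ell$ nearest to $y(t)$ gives

$$\mathbb E_t\rho(t+1)^2\le\rho(t)^2-2\epsilon(\Psi(y(t))-\ell)^++\epsilon^2S^2 .$$

Averaging yields $\langle(\Psi(y)-\ell)^+\rangle\le\epsilon S^2\pi_k/2$. The left side is at least $\epsilon S^2\pi_{k+2}$. ∎

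### B. The noise that matters

Let $V$ be the subspace of vectors $v$ such that $|v^Ty|\le\kappa\Psi(y)$ for some $\kappa>0$ and all $y$. Equivalently, $\Phi(\delta v)=\Phi(-\delta v)=0$ for some $\delta>0$.

**Lemma 3.** *If $B$ is symmetric and $BV=\{0\}$, then $Q(B)=\frac12\operatorname{tr}(B\Sigma)+o(1)$ as $\epsilon\to0$.*

*Proof.* Consider a pair consisting of a policy and a random vector $\zeta\ge0$. Define its net slack $\hat q=s-\zeta$ and its regret

$$\mathcal R=\hat g(\lambda^*,h)-f_0(x)-\lambda^{*T}\hat q\ \ge0 .$$

For all $\lambda\ge0$ we have $g(\lambda)\ge\mathbb Ef_0(x)+\lambda^T\mathbb E\hat q$. Hence

$$\Phi(\mathbb E\hat q)\le P-\mathbb Ef_0(x)-\lambda^{*T}\mathbb E\hat q=\mathbb E\mathcal R. \tag{9}$$

Take an optimal policy, with slack $s^*$, and pair it with $\zeta=\mathbb Es^*$. Its net slack $\hat q^*$ has mean zero and covariance $\Sigma$, and its regret vanishes almost surely. Given the past, SLA paired with $\zeta=z(t)$ has expected regret $\Phi(q(t))$, by (6).

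Run both pairs on the same $h(t)$. Fix a unit vector $e\perp V$, and let $\mathcal E=\{e^T(\hat q-\hat q^*)>0\}$. Follow SLA on $\mathcal E$ and the optimal pair elsewhere. This spliced pair has mean net slack

$$\beta(t)=\mathbb E_t[(\hat q-\hat q^*)\mathbb 1_{\mathcal E}] .$$

The opposite splice has mean net slack $q(t)-\beta(t)$. Both have expected regret at most $\Phi(q(t))$. By (9), Jensen's inequality, $\langle q\rangle=0$ and (8),

$$\Phi(\langle\beta\rangle)\le\epsilon S^2/2,\qquad \Phi(-\langle\beta\rangle)\le\epsilon S^2/2 .$$

As $\ell\downarrow0$, the compact sets $\{\beta:\|\beta\|\le4S,\ \Phi(\beta)\le\ell,\ \Phi(-\beta)\le\ell\}$ decrease to a subset of $V$. Therefore $e^T\langle\beta\rangle=o(1)$, and

$$\big\langle\mathbb E_t|e^T(\hat q-\hat q^*)|\big\rangle=2e^T\langle\beta\rangle-e^T\langle q\rangle=o(1).$$

Applying this to a basis of $V^\perp$ gives $\langle\mathbb E_t\|B(\hat q-\hat q^*)\|\rangle=o(1)$. In particular, $\langle\|Bq\|\rangle=o(1)$. Finally,

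$$\mathbb E_t[s^TBs-z^TBz]=\mathbb E_t[\hat q^TB\hat q]+2z^TBq .$$

All vectors here are bounded. The first term therefore averages to $\operatorname{tr}(B\Sigma)+o(1)$, and the second to $o(1)$. ∎

### C. Proof of (4) for regular dual functions

Choose a ball with center $k_0$ and radius $r_0>0$ in the interior of $K$. By (R3) and convexity, it lies in $A_\ell^{-1}K_\ell$ for all small $\ell$.

*Step 1: $\Gamma$ is the identity on $V$.* If $v\in V$, then $v^Ty=O(\ell)$ on $K_\ell$. Testing on the ball gives $\|D_\ell U_\ell^Tv\|=O(\ell)$. If $\gamma_i<1$, then $d_i(\ell)/\ell\to\infty$ along $\ell=2^{-j}$, so $(U^Tv)_i=0$. Thus $\Gamma v=v$.

In view of (8) and Lemma 3 with $B=I-\Gamma$, it remains to prove

$$\langle\Psi(y)\rangle=\epsilon Q(\Gamma)+o(\epsilon). \tag{10}$$

*Step 2: a symmetric dilation.* Fix $\tau\in[1/2,2]$ and put

$$N=U_\epsilon^TU_{\tau\epsilon}D_{\tau\epsilon}D_\epsilon^{-1}.$$

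As $\epsilon\to0$, $N\to\operatorname{diag}(\tau^{\gamma_i})$ and $D_\epsilon^{-1}ND_\epsilon=A_\epsilon^{-1}A_{\tau\epsilon}\to W_\tau$. Let $N'$ be the symmetric matrix that agrees with $N$ on and below the diagonal. Then $N'-N$ tends to zero and is supported on entries with $i<j$. Conjugation by $D_\epsilon$ multiplies these entries by $d_j/d_i\le1$. Hence the symmetric matrix $T_\epsilon=U_\epsilon N'U_\epsilon^T$ satisfies

$$T_\epsilon\to\tau^\Gamma,\qquad A_\epsilon^{-1}T_\epsilon A_\epsilon\to W_\tau .$$

By (R2), $W_\tau W_\theta=W_{\tau\theta}$. So for each fixed $\theta>0$, the sets $A_\epsilon^{-1}T_\epsilon K_{\theta\epsilon}$ and $A_\epsilon^{-1}K_{\tau\theta\epsilon}$ have the same limit $W_{\tau\theta}K$.

*Step 3: approximate homogeneity.* Fix $\eta\in(0,1/2]$ and a multiple $R\ge1$ of $\eta$. Define

$$M(y)=By+\eta A_\epsilon k_0,\qquad B=(1-\eta)T_\epsilon .$$

For small $\epsilon$ we have $0\prec B\preceq3I$. We claim that, for small $\epsilon$,

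$$\Psi(M(y))\le\tau\Psi(y)+3\eta\epsilon\qquad\text{for all }y\in K_{R\epsilon}. \tag{11}$$

Let $\theta$ be the least element of the finite set $\{\eta,2\eta,\dots,R\}$ with $y\in K_{\theta\epsilon}$. By Step 2, $T_\epsilon y=y'+A_\epsilon e$ with $y'\in K_{\tau\theta\epsilon}$ and $\|e\|\le\eta r_0$. Then

$$M(y)=(1-\eta)y'+\eta A_\epsilon\Big(k_0+\frac{1-\eta}{\eta}e\Big),$$

and the vector multiplied by $\eta$ belongs to $K_\epsilon$. Convexity gives $\Psi(M(y))\le\tau\theta\epsilon+\eta\epsilon$. Since $\theta\epsilon\le\Psi(y)+\eta\epsilon$, (11) follows.

*Step 4: truncation.* We extend $M$ outside $K_{R\epsilon}$ so that it remains a gradient and takes values where $\Psi$ is controlled. Let $K'$ be the closed $3\epsilon S$-neighborhood of $K_{(2R+2)\epsilon}$, and set

$$f(y)=\max_{v\in K'}\ v^TB^{-1}M(y)-\tfrac12v^TB^{-1}v .$$

Because $B^{-1}M(y)-y$ is constant, $f$ is a translate of the conjugate of a strongly convex function. Its gradient $F$ is the maximizer. Thus $F$ is $3$-Lipschitz, takes values in $K'$, and equals $M(y)$ whenever $M(y)\in K'$. By (11), $F=M$ within distance $\epsilon S$ of $K_{R\epsilon}$.

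Now use $q\in\partial\Psi(y)$. If $y(t)\in K_{R\epsilon}$, then (11) gives

$$q^T(F(y)-y)\le(\tau-1)\Psi(y)+3\eta\epsilon .$$

Otherwise, apply the subgradient inequality at a point of $K_{(2R+2)\epsilon}$ within $3\epsilon S$ of $F(y)$. Since $\|q\|\le2S$ and $-\Psi\le(\tau-1)\Psi$,

$$q^T(F(y)-y)\le(\tau-1)\Psi(y)+(2R+2+6S^2)\epsilon .$$

Let $\pi=\langle\mathbb 1\{\Psi(y)>R\epsilon\}\rangle$. Lemma 1, applied to $f-\|y\|^2/2$, shows that the left side of these inequalities averages to $\epsilon Q(B-I)+O(\epsilon\pi)$. Also,

$$B-I=(\tau-1)\Gamma+O\big((\tau-1)^2+\eta\big)+o(1).$$

Consequently

$$(\tau-1)\Big[Q(\Gamma)-\frac{\langle\Psi(y)\rangle}{\epsilon}\Big]\le\kappa\big[(\tau-1)^2+\eta+R\pi\big]+o(1),$$

where $\kappa$ depends only on $S$.

Take $\eta=\delta^2$ for a rational $\delta\in(0,1/2]$. By Lemma 2, we can choose $R$, independently of $\epsilon$, so that $R\pi\le\delta^2$. The two choices $\tau=1\pm\delta$ then give

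$$|Q(\Gamma)-\langle\Psi(y)\rangle/\epsilon|\le3\kappa\delta+o(1).$$

Since $\delta$ is arbitrary, (10) holds. ∎

### D. Tame dual functions are regular

We use two facts about o-minimal structures [15]. A definable family of nonempty sets has a definable selection. A bounded definable function on $(0,1)$ has a limit at $0$.

Let $\mathbb B$ be the unit ball. By John's theorem, there are a center $m_\ell$ and a matrix $A_\ell=U_\ell D_\ell$ with

$$m_\ell+A_\ell\mathbb B\subseteq K_\ell\subseteq m_\ell+nA_\ell\mathbb B. \tag{12}$$

Choose them definably in $\ell$. For $\tau\ge1$, convexity gives $K_\ell\subseteq K_{\tau\ell}\subseteq\tau K_\ell$. Passing to the difference bodies $K_\ell-K_\ell$ removes the centers and yields

$$A_\ell\mathbb B\subseteq nA_{\tau\ell}\mathbb B,\qquad A_{\tau\ell}\mathbb B\subseteq n\tau A_\ell\mathbb B .$$

Thus $A_\ell^{-1}A_{\tau\ell}$ and its inverse are bounded, and $1/n\le d_i(\tau\ell)/d_i(\ell)\le n\tau$. These quantities and $U_\ell$ are definable in $\ell$, so they converge.

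The limit $\chi_i(\tau)$ of the ratio is multiplicative in $\tau$. Applying its bounds to $\tau^k$ and taking $k$th roots shows that $1\le\chi_i(\tau)\le\tau$ for $\tau\ge1$. Hence $\chi_i$ is monotone and equals $\tau^{\gamma_i}$ with $\gamma_i\in[0,1]$. This proves (R1) and (R2).

Since $0\in K_\ell$, the set $A_\ell^{-1}K_\ell$ lies in $2n\mathbb B$. It also contains a ball of radius one. Its support function is definable in $\ell$, so it converges pointwise, and hence uniformly on the sphere. This proves (R3) and completes part (i). ∎

### E. Proof of part (ii)

The function $P(b)=\inf_{\lambda\ge0}[g(\lambda)-\lambda^Tb]$ is definable. By cell decomposition [15], outside a set of dimension less than $n$ it is $C^2$ with a Hessian of locally constant rank. Fix such a $b$. For the problem with slack $s-b$,

$$\Phi(\beta)=P(b)-\lambda^{*T}\beta-P(b+\beta).$$

Let $J=\nabla^2\Phi(0)=-\nabla^2P(b)$, of rank $k$.

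By the constant rank theorem, $\{\nabla\Phi=0\}$ is, near $0$, a manifold with tangent space $\ker J$. It is also convex, being the set of minimizers of $\Phi$. It is therefore a neighborhood of $0$ in $\ker J$, which shows that $V=\ker J$.

By Lagrange duality, the support function of $\ell^{-1/2}K_\ell$ in direction $e$ is

$$\inf_{\theta>0}\frac{1+\Phi(\theta\sqrt\ell\,e)/\ell}{\theta}.$$

It tends to $\inf_\theta(1/\theta+\theta e^TJe/2)=\sqrt{2e^TJe}$. Indeed, the Taylor expansion of $\Phi$ is uniform for bounded $\theta$, and large $\theta$ are controlled by monotonicity of $\Phi(\theta\sqrt\ell\,e)/\theta$.

So $\ell^{-1/2}K_\ell$ converges to an ellipsoid spanning $V^\perp$. By (12), $d_1,\dots,d_k$ are of exact order $\sqrt\ell$, and thus $\gamma_1=\dots=\gamma_k=1/2$. By Step 1 of Appendix C, $\Gamma$ is the identity on $V$, which has dimension $n-k$. Hence $\Gamma=I-\Pi/2$, and (5) follows from (4). ∎

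### F. Proofs of the corollaries

*Corollary 1.* Taking maxima preserves global subanalyticity, so $\hat g$ is globally subanalytic. By [18], a parametric integral of an integrable globally subanalytic function is a finite sum of products of globally subanalytic functions and logarithms of positive ones. Such functions are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [15]. For finite support, $g$ is a finite sum of globally subanalytic functions. ∎

*Corollary 2.* Polyhedral functions are tame. Let $K_0=\{\Psi=0\}$. Hoffman's bound gives $\operatorname{dist}(y,K_0)\le\kappa\Psi(y)$, so $K_0^\perp\subseteq V$ and $\Gamma$ is the identity on $K_0^\perp$. For $y\in K_0$, the vector $D_\ell^{-1}U_\ell^Ty$ is bounded by (R3). If $\gamma_i>0$, then $d_i(2^{-j})\to0$, so $(U^Ty)_i=0$. Hence $\Gamma y=0$, and $\Gamma=I-\Pi$. ∎

*Corollary 3.* Put $\sigma=\Psi'(0;\cdot)\ge0$. Near $0$,

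$$\Psi(y)=\sigma(y)+\tfrac12y^THy+o(\|y\|^2).$$

The sublinear function $\sigma$ is invariant under translations by $\mathcal D$, and is bounded below by a positive multiple of the norm on $\mathcal D^\perp$. Uniformly for bounded $y_1\in\mathcal D$ and $y_2\in\mathcal D^\perp$,

$$\ell^{-1}\Psi(\sqrt\ell\,y_1+\ell y_2)=\sigma(y_2)+\tfrac12y_1^THy_1+o(1),$$

with both sides infinite together. The set $K=\{y_1+y_2:\sigma(y_2)+\frac12y_1^THy_1\le1\}$ is a convex body. Let $\Gamma=I-\Pi/2$. For each $\delta\in(0,1)$ and all small $\ell$, convexity gives

$$(1-\delta)K\subseteq\ell^{-\Gamma}K_\ell\subseteq(1+\delta)K .$$

Thus $g$ is regular with exponent matrix $\Gamma$, and (4) reduces to (5). ∎
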